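# How the Hessian Bound Sets the Regret of Distributed Online Newton Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online Newton step never evaluates a Hessian, and its regret bound does not depend on the size of the Hessians. This paper asks whether their size matters on a network. For $\alpha$-exp-concave losses in dimension $d$ with Hessians bounded by $\Lambda$, the minimax regret of agent $i$ is shown to be
$$\frac{d}{2\alpha}\Big[W_i\ln T+(W_0-W_i)\ln\min\{\Lambda,T\}\Big]+o(\ln T).$$
Here $W_i$ is the sum of the communication delays to agent $i$, and $W_0$ is the total eccentricity of the graph. The formula holds on every strongly connected graph. It is proved for the usual regret when $\Lambda$ is fixed or $\Lambda\ge T$, and for every $\Lambda\ge1$ when the comparators stay away from the boundary. Thus smoothness lowers the optimal regret of every agent in every undirected network except the complete graph. The upper bound uses a Newton step that keeps the agents in consensus only in directions of small accumulated curvature.

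## 1. Introduction

In distributed online optimization, each agent receives its own stream of losses, but its decisions are judged on the sum of all the streams. For a single agent with exp-concave losses, the online Newton step [2] achieves logarithmic regret by using outer products of gradients in place of Hessians. Chu [1] proposed a multi-agent version. That paper assumes bounded second derivatives and states its algorithm for a complete graph, but the bound on the second derivatives enters neither the algorithm nor its regret estimate.

This suggests a question. *Does a bound on the Hessians, which no agent computes, change the best possible regret?*

There is a reason why it might. Agent $j$ sees its loss only near its own decision, while agent $i$ is charged that loss at another point. If the loss can bend sharply, the two points must almost coincide. The agents can then use only information that has reached all of them. If the loss is smooth, each agent can use information as soon as it arrives.

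The contributions are as follows.

(i) We determine the minimax regret of each agent on each network, including the leading constant and its dependence on the Hessian bound.

(ii) We give a two-scale Newton step that is asymptotically optimal for all agents at once within a factor $1+\alpha LD$, where $L$ is the Lipschitz constant and $D$ is the diameter of the decision set. A mixture of copies removes this factor for any prescribed agent.

(iii) We show that, without a Hessian bound, seeing all derivatives of a loss at one's own decision can be strictly worse than seeing the whole loss. On directed graphs with $n$ agents, the ratio of the two regrets can be of order $n$.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 presents the algorithm, and Section 5 states and proves the theorems. Section 6 evaluates them on several networks, and Section 7 concludes.

## 2. Related Work

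Yan et al. [3] obtained logarithmic network regret for strongly convex losses. Wan et al. [4] found the worst-case dependence on the spectral gap $\rho$ of the gossip matrix, up to logarithmic factors in $n$. The estimate stated in [1] concerns an agent's own losses, and we do not use it.

The closest work is that of Qiu, Zhang, and Wan [5]. For exp-concave losses they prove an upper bound $O(nd\rho^{-1/2}\log^2T)$ and, on a cycle, a lower bound $\Omega(nd\rho^{-1/2}\log(T/n))$. They leave the gap open. Our bounds agree, constant included, on every graph, and they show a dependence on smoothness that is absent from these results. The algorithm of [5] uses only gossip, whereas ours relays gradients and needs larger messages. Our lower bound covers both kinds of algorithm.

Several ingredients come from elsewhere. The coefficient $d/2$ is familiar from portfolio selection [6]. Delayed feedback is treated by interleaving in [7] and by a delayed Newton step in [8]. Recursion (4) below adapts the averaging of delayed steps that Mishchenko, Iutzeler, and Malick [9] used for offline problems, and we combine it with dual averaging [10]. Letting a Newton iterate leave the comparator set also appears in [11]. The lower bound uses a comparator with harmonic increments, as in the quadratic games of [12], and hides changes to a function away from the queried point, as in [13].

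To our knowledge, the sharp online analysis of (4), the splitting of the Newton matrix, and the argument that forces consensus are new.

## 3. Preliminaries

### 3.1. Notation and Assumptions

Write $\|x\|_M^2=x^{\mathsf T}Mx$, and let $\Pi^M_{\mathcal X}$ be the projection onto $\mathcal X$ in this norm. The decision set $\mathcal X\subset\mathbb R^d$ and the comparator set $\mathcal U\subseteq\mathcal X$ are compact and convex, with nonempty interiors. The usual choice is $\mathcal U=\mathcal X$. The diameter of $\mathcal X$ is at most $D$.

Fix $\alpha,L>0$. For $\Lambda\in[1,\infty]$, let $\mathcal F_\Lambda$ consist of the $C^2$ functions $f$ on $\mathcal X$ such that

(i) $\|\nabla f\|\le L$;

(ii) $e^{-\alpha f}$ is concave;

(iii) $\nabla^2f\preceq\Lambda I$.

The next lemma is a form of the standard inequality from [2].

**Lemma 1.** *Let $1/\beta=1/\alpha+LD$. For $f\in\mathcal F_\infty$ and $x,u\in\mathcal X$, put $z=\langle\nabla f(x),u-x\rangle$. Then $\alpha z<1$ and*
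$$f(u)-f(x)\ge-\frac1\alpha\ln(1-\alpha z)=z+\int_0^z\frac{\alpha s}{1-\alpha s}\,ds\ge z+\frac\beta2z^2.\tag{1}$$

*Proof.* Concavity gives $0<e^{-\alpha(f(u)-f(x))}\le1-\alpha z$. On the range of integration, $0<1-\alpha s\le1+\alpha LD$. □

### 3.2. Distributed Online Optimization Problem

The agents are the vertices $V=\{1,\dots,n\}$ of a known strongly connected directed graph. An undirected edge counts as two arcs.

In round $t$, each agent $j$ chooses $x_j(t)\in\mathcal X$. As in [1], the adversary then responds with losses $f_{t,j}\in\mathcal F_\Lambda$. Agent $j$ observes $g_j(t)=\nabla f_{t,j}(x_j(t))$ and sends one message, of arbitrary content, to its out-neighbors.

An observation made by $j$ in round $s$ can first be used by $i$ in round $s+\tau_{ij}$, where $\tau_{ij}=\max\{1,\operatorname{dist}(j,i)\}$. We use the extra index $0$ for information that has reached everyone:
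$$\tau_{0j}=\max_{i\in V}\tau_{ij},\qquad W_k=\sum_{j\in V}\tau_{kj}\quad(0\le k\le n),\qquad \Delta=\max_j\tau_{0j}.\tag{2}$$

The regret of agent $i$ is the network regret of [3–5]:
$$R_i=\sum_{t=1}^T\sum_{j\in V}f_{t,j}(x_i(t))-\min_{u\in\mathcal U}\sum_{t=1}^T\sum_{j\in V}f_{t,j}(u).\tag{3}$$
Let $R_i^*(T,\Lambda)$ be the infimum, over possibly randomized algorithms, of the worst-case value of $\mathbb ER_i$. The graph and $d,\alpha,L,D,\mathcal X,\mathcal U$ are called the *fixed data*.

## 4. Two-Scale Online Newton Step Algorithm

### 4.1. Algorithm

Translate so that $0\in\mathcal U$. The parameters are $\eta\in(0,1]$, $\epsilon\ge1$, $\lambda\in[0,\infty]$, and $\kappa\in[0,1]$. Put $w_k=W_k+\eta$. Vectors with time index at most $0$ are zero, and $(H+\infty I)^{-1}=0$.

**Algorithm 1.** In round $t$, agent $i$ does the following.

1. For $k=0$ and $k=i$, compute
$$b_k(t)=\frac1{n+\eta}\Big[\eta\, b_k(t-1)+\sum_{j}\big(b_k(t-\tau_{kj})-w_kg_j(t-\tau_{kj})\big)\Big].\tag{4}$$

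2. Form the quadratic function
$$Q_t(u)=\frac\epsilon2\|u\|^2+\frac\beta2\sum_{s\le t-\Delta}\sum_j\langle g_j(s),u-x_j(s)\rangle^2+\kappa\sum_{s=1}^{t-1}\langle H_s(y_s-\pi_s),u-\pi_s\rangle,$$
whose Hessian is $H_t=\epsilon I+\beta\sum_{s\le t-\Delta}\sum_jg_j(s)g_j(s)^{\mathsf T}$.

3. Solve the linear system $\nabla Q_t(y_t)=b_0(t)$, and put $\pi_t=\Pi^{H_t}_{\mathcal U}(y_t)$.

4. Play
$$x_i(t)=\Pi_{\mathcal X}^{H_t}\Big(y_t+(H_t+\lambda I)^{-1}\big(b_i(t)-b_0(t)\big)\Big).\tag{5}$$

5. Send $(x_i(t),g_i(t))$, and relay all newly received pairs.

We use three settings:

- **(A)** $\lambda=0$ and $\kappa=0$.
- **(B)** $\lambda=\infty$ and $\kappa=0$.
- **(C)** $\lambda$ is arbitrary and $\kappa=\epsilon^{-1/2}$. This setting requires $\mathcal U\subset\operatorname{int}\mathcal X$.

### 4.2. Algorithm Analysis

Every agent can compute $b_0(t)$, $Q_t$, $y_t$, and $\pi_t$ in round $t$. Agent $i$ can also compute $b_i(t)$. Each link carries $O(nd)$ numbers per round.

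The point $y_t$ is a common decision, and the second term in (5) is a private correction. In eigendirections where $H_t$ is much smaller than $\lambda$, the correction is suppressed. Where $H_t$ is much larger than $\lambda$, the agent uses all of its own information. The term with $\kappa$ pulls $y_t$ gently toward $\mathcal U$.

## 5. Convergence Analysis

Define
$$\Psi_i=W_i\ln T+(W_0-W_i)\ln\min\{\Lambda,T\}.$$

**Theorem 1.** *For every agent $i$, as $T\to\infty$,*
$$R_i^*(T,\Lambda)=\frac d{2\alpha}\Psi_i+o(\ln T)\tag{6}$$
*in each of the following cases:*

*(a) $\Lambda<\infty$ is fixed;*

*(b) $\Lambda\ge T$, including $\Lambda=\infty$;*

*(c) $\mathcal U\subset\operatorname{int}\mathcal X$ and $\Lambda=\Lambda(T)\ge1$ is arbitrary.*

*The lower bound in (6) holds for every $\mathcal U$, uniformly in $\Lambda$. It remains true if agent $j$ observes the value and all derivatives of $f_{t,j}$ at $x_j(t)$.*

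In particular, for the usual regret the coefficient of $\ln T$ is $dW_i/(2\alpha)$ under any fixed Hessian bound. It is $dW_0/(2\alpha)$ without one.

The upper bound rests on the following guarantee.

**Theorem 2.** *There is a constant $C$, depending only on the fixed data and $\eta$, with the following property. In settings (A)–(C) with $\epsilon\ge C$, for all losses in $\mathcal F_\Lambda$, all $T$, and all $i$ simultaneously,*
$$\begin{aligned}R_i\le{}&\frac d{2\beta}\Big[W_i\ln(1+T)+(W_0-W_i)\ln\big(1+\min\{\lambda/\epsilon,T\}\big)\Big]\\&+\Big(\frac{\eta d}\beta+\frac C{\sqrt\epsilon}+\frac{C\Lambda}{\epsilon+\lambda}\Big)\ln(1+T)+\frac{\epsilon D^2}2.\end{aligned}\tag{7}$$
*The term containing $\Lambda$ is zero when $\lambda=\infty$.*

### 5.1. Regret of Algorithm 1

In this subsection, $C$ denotes constants of the kind in Theorem 2, and $\epsilon$ exceeds such a constant. Put
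$$g(t)=\sum_jg_j(t),\qquad \bar b(t)=-\sum_{s<t}g(s),\qquad m_k(t)=b_k(t)-\bar b(t),$$
$$B_t=(H_t+\lambda I)^{-1},\qquad A_t=H_t^{-1}-B_t\succeq0.$$
For a sequence of matrices $M=(M_t)$, let $\Sigma(M)=\sum_{t\le T}\sum_j\|g_j(t)\|^2_{M_t}$. Write $\Sigma=\Sigma(H^{-1})$. Since gradients are bounded,
$$H_t+\mu I\preceq H_{t+r}+\mu I\preceq(1+C/\epsilon)(H_t+\mu I)\qquad(\mu\ge0,\ 0\le r\le\Delta).\tag{8}$$

**Lemma 2.** *We have $\Sigma\le(2d/\beta)\ln(1+T)$ and*
$$W_0\Sigma(A)+W_i\Sigma(B)\le\frac d\beta\Big[\Big(W_i+\frac C\epsilon\Big)\ln(1+T)+(W_0-W_i)\ln\big(1+\min\{\lambda/\epsilon,T\}\big)\Big].$$

*Proof.* Let $N_t=H_{t+\Delta}+\mu I$. Then $N_0=(\epsilon+\mu)I$ and $N_t-N_{t-1}=\beta\sum_jg_j(t)g_j(t)^{\mathsf T}$. Concavity of $\ln\det$ gives
$$\operatorname{tr}N_t^{-1}(N_t-N_{t-1})\le\ln\frac{\det N_t}{\det N_{t-1}}\le\operatorname{tr}N_{t-1}^{-1}(N_t-N_{t-1}).$$
Summing and using (8),
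$$J(\mu)\le\beta\,\Sigma\big((H+\mu I)^{-1}\big)\le(1+C/\epsilon)J(\mu),\qquad J(\mu)=\sum_{a=1}^d\ln\frac{h_a+\mu}{\epsilon+\mu}.$$
Here $h_a\in[\epsilon,\epsilon(1+T)]$ are the eigenvalues of $H_{T+\Delta}$, and $J(\infty)=0$. We have
$$0\le J(\lambda)\le J(0)\le d\ln(1+T),\qquad J(0)-J(\lambda)\le d\ln(1+\lambda/\epsilon).$$
Both claims follow, since $W_0\Sigma(A)+W_i\Sigma(B)=W_0\Sigma-(W_0-W_i)\Sigma(B)$. □

The next lemma explains why the sum of the delays appears. At any time, $W_k$ delayed steps are waiting to be used in (4).

Fix $k$. Let $\rho_t$ be the probability measure that gives mass $\eta/w_k$ to $b_k(t-1)$ and mass $1/w_k$ to each of the points
$$b_k(s)-w_kg_j(s),\qquad j\in V,\quad t-\tau_{kj}\le s<t.$$
Let $e_k(t)$ be the maximum of $\|p-\bar b(t)\|^2_{H_t^{-1}}$ over the atoms $p$ of $\rho_t$.

**Lemma 3.** *The mean of $\rho_t$ is $\bar b(t)$. For every convex $\phi$,*
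$$\int\phi\,d\rho_{t+1}-\int\phi\,d\rho_t\le\frac1{w_k}\sum_j\Big[\phi\big(b_k(t)-w_kg_j(t)\big)-\phi\big(b_k(t)\big)\Big].\tag{9}$$
*Moreover,*
$$\|m_k(t)\|\le C,\qquad\|m_k(t)\|^2_{H_t^{-1}}\le e_k(t),\qquad\sum_{t\le T}e_k(t)\le C\Sigma.\tag{10}$$

*Proof.* Passing from $\rho_t$ to $\rho_{t+1}$ removes atoms of total mass $(n+\eta)/w_k$. By (4), their weighted average is $b_k(t)$. They are replaced by the $n$ points $b_k(t)-w_kg_j(t)$ and by $b_k(t)$ with mass $\eta/w_k$. Jensen's inequality gives (9), with equality for linear $\phi$. Since $\rho_1$ is concentrated at $0$, this also identifies the mean.

Label the atoms by $(j,r)$, where $r=t-s$, and label the extra atom by $*$. The array of atoms satisfies $p_{t+1}=Pp_t+\iota_t$. The input $\iota_t$ equals $-w_kg_j(t)$ in position $(j,1)$ and is zero elsewhere. The stochastic matrix $P$ copies position $(j,r-1)$ into $(j,r)$ for $r\ge2$. It places the average (4) in positions $(j,1)$ and $*$.

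This matrix is irreducible, and it is aperiodic because $P_{**}>0$. Its stationary distribution $\varpi$ is the vector of masses. By the Perron–Frobenius theorem, $P^r-\mathbf 1\varpi^{\mathsf T}$ decays geometrically. Since
$$p_t-\mathbf 1\bar b(t)=\sum_{s<t}\big(P^{t-1-s}-\mathbf 1\varpi^{\mathsf T}\big)\iota_s,$$
there is a constant $\zeta<1$ such that every atom satisfies, in every norm,
$$\|p-\bar b(t)\|\le C\sum_{s<t}\zeta^{t-s}\sum_j\|g_j(s)\|.$$
The point $b_k(t)$ is a convex combination of atoms, which gives the first two claims in (10). For the third, use $H_t^{-1}\preceq H_s^{-1}$, apply the Cauchy–Schwarz inequality, and sum over $t$. □

**Lemma 4.** *In setting (C), the point being projected in (5) always lies in $\mathcal X$.*

The proof is in Appendix A.

**Lemma 5.** *In all three settings, for every $u\in\mathcal U$,*
$$\sum_{t\le T}\langle g(t),x_i(t)-u\rangle\le Q_{T+1}(u)+\frac{w_0}2\Sigma(A)+\frac{w_i}2\Sigma(B)+\frac C{\sqrt\epsilon}\Sigma.\tag{11}$$

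*Proof.* **Settings (A) and (B).** Take $k=i$ in (A) and $k=0$ in (B). Define the convex function
$$\phi_t(b)=\max_{x\in\mathcal X}\{\langle b,x\rangle-Q_t(x)\}.$$
At $b=b_k(t)$, the maximizer is $x_i(t)$. Strong convexity of $Q_t$ therefore gives
$$\phi_t(b_k(t)+h)\le\phi_t(b_k(t))+\langle h,x_i(t)\rangle+\tfrac12\|h\|^2_{H_t^{-1}}.$$
Since $\kappa=0$, we have $\phi_{t+1}\le\phi_t$. By (9),
$$\int\phi_{t+1}\,d\rho_{t+1}-\int\phi_t\,d\rho_t\le-\langle g(t),x_i(t)\rangle+\frac{w_k}2\sum_j\|g_j(t)\|^2_{H_t^{-1}}.$$
The initial integral is $\phi_1(0)=0$. The final one is at least $\langle\bar b(T+1),u\rangle-Q_{T+1}(u)$. Summation proves (11).

**Setting (C).** Let $z_t$ maximize $\langle\bar b(t),x\rangle-Q_t(x)$ over $\mathbb R^d$, and let $\Phi_t$ be the maximum. Then $y_t=z_t+H_t^{-1}m_0(t)$. By Lemma 4,
$$x_i(t)=z_t+A_tm_0(t)+B_tm_i(t).\tag{12}$$

Put $q_t=y_t-\pi_t$ and $z'=z_t-H_t^{-1}g(t)$. Completing the square and dropping the new nonnegative quadratic terms of $Q_{t+1}$ gives
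$$\Phi_{t+1}\le\Phi_t-\langle g(t),z_t\rangle+\tfrac12\|g(t)\|^2_{H_t^{-1}}+\max_x\Big\{-\tfrac12\|x-z'\|_{H_t}^2-\kappa\langle H_tq_t,x-\pi_t\rangle\Big\}.$$
Since $z'-\pi_t=q_t-H_t^{-1}(g(t)+m_0(t))$, the last maximum equals
$$-\Big(\kappa-\frac{\kappa^2}2\Big)\|q_t\|^2_{H_t}+\kappa\langle q_t,g(t)+m_0(t)\rangle\le\frac\kappa2\|g(t)+m_0(t)\|^2_{H_t^{-1}}.$$
Now sum, using $\Phi_1=0$ and (10):
$$\sum_t\langle g(t),z_t-u\rangle\le Q_{T+1}(u)+\frac12\sum_t\|g(t)\|^2_{H_t^{-1}}+C\kappa\Sigma.\tag{13}$$

Next let $(k,M)$ be $(0,A)$ or $(i,B)$, and write $\mathcal V_t(N)=\frac12\int\|p-\bar b(t)\|_N^2\,d\rho_t(p)$. Apply (9) to $\phi=\frac12\|\cdot-\bar b(t)\|^2_{M_t}$. Since $\rho_{t+1}$ has mean $\bar b(t)-g(t)$, we obtain
$$\langle g(t),M_tm_k(t)\rangle+\tfrac12\|g(t)\|^2_{M_t}\le\frac{w_k}2\sum_j\|g_j(t)\|^2_{M_t}+\mathcal V_t(M_t)-\mathcal V_{t+1}(M_t).$$
By (8), $B_t\preceq B_{t-1}$ and
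$$A_t-A_{t-1}\preceq B_{t-1}-B_t\preceq(C/\epsilon)H_t^{-1}.$$
For both choices of $M$, it follows that $\mathcal V_t(M_t)-\mathcal V_t(M_{t-1})\le Ce_k(t)/\epsilon$. As $\mathcal V_1=0$, summation and (10) yield
$$\sum_t\Big[\langle g(t),M_tm_k(t)\rangle+\tfrac12\|g(t)\|^2_{M_t}\Big]\le\frac{w_k}2\Sigma(M)+\frac C\epsilon\Sigma.\tag{14}$$
Add both instances of (14) to (13). The terms quadratic in $g(t)$ cancel because $A_t+B_t=H_t^{-1}$, and (12) gives (11). □

*Proof of Theorem 2.* In every setting,
$$\|x_i(t)-x_j(t)\|^2\le\frac1{\epsilon+\lambda}\|m_i(t)-m_j(t)\|^2_{H_t^{-1}}.$$
In (A), this holds because the projection is nonexpansive in the $H_t$-norm. In (B), the decisions coincide. In (C), it follows from (12) and $B_t^2\preceq(\epsilon+\lambda)^{-1}H_t^{-1}$. By (10) and Lemma 2,
$$\sum_t\|x_i(t)-x_j(t)\|^2\le\frac{C\ln(1+T)}{\epsilon+\lambda}.\tag{15}$$

Apply the Hessian bound and Lemma 1 at $x_j(t)$:
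$$f_{t,j}(x_i(t))-f_{t,j}(u)\le\langle g_j(t),x_i(t)-u\rangle-\frac\beta2\langle g_j(t),u-x_j(t)\rangle^2+\frac\Lambda2\|x_i(t)-x_j(t)\|^2.$$
The last term is absent when the decisions coincide.

Sum over $t$ and $j$, and insert (11). For $u\in\mathcal U$, the terms of $Q_{T+1}(u)$ containing $\kappa$ are nonpositive, by the optimality condition for the projection. Its squared gradient terms are absorbed by the negative terms above. What remains of $Q_{T+1}(u)$ is at most $\epsilon D^2/2$. Lemma 2 and (15) now give (7). □

### 5.2. The Sharp Constant

Theorem 2 has $1/\beta=1/\alpha+LD$ in place of $1/\alpha$. We remove the difference by running the algorithm on small sets.

**Lemma 6.** *In cases (a)–(c), $R_i^*\le\frac d{2\alpha}\Psi_i+o(\ln T)$.*

*Proof.* Use settings (A), (B), and (C), respectively, with $\lambda=\epsilon\Lambda$ in (C). Fix $\delta\in(0,1)$, put $\alpha'=(1-\delta)\alpha$, and define
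$$\ell_{t,j}(u)=-\frac1{\alpha'}\ln\big(1-\alpha'\langle g_j(t),u-x_j(t)\rangle\big).$$
By Lemma 1, the argument of the logarithm is at least $\delta$ on $\mathcal X$. Hence $\ell_{t,j}$ is $\alpha'$-exp-concave, with gradient bound $L/\delta$ and Hessian bound $\Lambda'=\max\{1,\alpha L^2/\delta^2\}$.

The integral in (1) is nonnegative and nondecreasing in $\alpha$. Therefore
$$\langle g_j(t),u-x_j(t)\rangle\le\ell_{t,j}(u)\le f_{t,j}(u)-f_{t,j}(x_j(t)),$$
and so
$$f_{t,j}(x_i(t))-f_{t,j}(u)\le\ell_{t,j}(x_i(t))-\ell_{t,j}(u)+\frac\Lambda2\|x_i(t)-x_j(t)\|^2.\tag{16}$$

Cover $\mathcal U$ by $N$ closed balls of radius $\delta^2$ with centers in $\mathcal U$. Let $\mathcal U_l$ be the intersection of $\mathcal U$ with the $l$th ball. Let $\mathcal X_l$ be the intersection of $\mathcal X$ with the concentric ball of twice the radius. In case (c), $\mathcal U_l\subset\operatorname{int}\mathcal X_l$.

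Run a copy of Algorithm 1 on each pair $(\mathcal X_l,\mathcal U_l)$, with the losses $\ell_{t,j}$ and curvature parameter given by
$$1/\beta'=1/\alpha'+4L\delta.$$
Call its decisions $x_j^l(t)$. Every agent $j$ plays $x_j(t)=\sum_lp_l(t)x_j^l(t)$, with the common probability weights
$$p_l(t)\propto\exp\Big(-\frac{\alpha'}n\sum_{\substack{s<t\\ s\equiv t\ (\mathrm{mod}\ \Delta)}}\ \sum_j\ell_{s,j}\big(x_i^l(s)\big)\Big).$$
Only rounds $s\le t-\Delta$ occur, so everyone can compute these weights from relayed data.

The function $\frac1n\sum_j\ell_{t,j}$ is $\alpha'$-exp-concave, because a geometric mean of positive concave functions is concave. For such losses, exponential weights with rate $\alpha'$ has regret at most $(\ln N)/\alpha'$ against $N$ experts [14, Section 3.3]. Applying this in each residue class gives, for every $l$,
$$\sum_{t,j}\ell_{t,j}(x_i(t))\le\sum_{t,j}\ell_{t,j}(x_i^l(t))+\frac{n\Delta}{\alpha'}\ln N.$$
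Since the weights are common, we also have $\|x_i(t)-x_j(t)\|^2\le\sum_l\|x_i^l(t)-x_j^l(t)\|^2$.

Combine these facts with (16). Apply (15) to all copies, and apply (7) to a copy whose set $\mathcal U_l$ contains the best comparator. The result is
$$R_i\le\frac d{2\beta'}\Psi_i+\Big(\frac{\eta d}{\beta'}+\frac{C_{\delta,\eta}}{\sqrt\epsilon}+\frac{C_{\delta,\eta}(\Lambda+\Lambda')}{\epsilon+\lambda}\Big)\ln(1+T)+C_{\delta,\eta,\epsilon}.$$
In all three cases, $(\Lambda+\Lambda')/(\epsilon+\lambda)$ is zero or tends to zero as $\epsilon\to\infty$, uniformly in $T$. Choose $\delta$ small, then $\eta$ small, and then $\epsilon$ large. The excess over $\frac d{2\alpha}\Psi_i$ becomes an arbitrarily small multiple of $\ln T$, plus a constant. □

### 5.3. The Lower Bound

Fix agent $i$ and an algorithm with random seed $\omega$. Translate so that $\mathcal U$ contains the ball of radius $3r$ about $0$. Fix a small $\gamma\in(0,1/32]$. Below, $c$ denotes constants depending only on $n,d,\Delta$.

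**Parameters.** Put
$$\mathcal A=\{-\Delta,\dots,\Delta\}^d,\quad c_0=n\Delta\sqrt d,\quad p=(\gamma/|\mathcal A|)^{n\Delta},\quad K_1=2c_0/p,\quad K_2=8c_0K_1.$$
Choose $\mu>0$, then $\sigma>0$, and then an integer $t_0$, such that
$$4\mu D\le1,\qquad4\mu\le\alpha L,\qquad32\mu^2\le\alpha,\tag{17}$$
$$\sigma(c_0+K_1)\le\min\{\mu,\gamma/D\},\qquad8\mu\sigma\le\alpha\gamma,\qquad32c_0K_2\sigma\le p\mu\gamma,\tag{18}$$
$$\frac{c_0}{\sigma t_0}\le r,\qquad\frac d{\sigma^2r^2(t_0-1)}\le\gamma,\qquad\frac{c_0^2}{t_0}\le\gamma,\qquad\sqrt{t_0}\ge2(K_2+1).\tag{19}$$
None of these depends on $T$ or $\Lambda$. Let $t_1=\lfloor\min\{\Lambda,T\}\rfloor$. Put $k(t)=0$ for $t\le t_1$, and $k(t)=i$ otherwise.

**Comparator.** Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{-1,1\}^d$. Set $\theta_t=0$ for $t\le t_0$, and
$$\theta_{t+1}=\theta_t+\frac{\xi_t}{\sigma t}\mathbf 1\{\|\theta_t\|\le2r\}\qquad(t\ge t_0).$$
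This martingale is bounded by $3r$, so it converges almost surely to some $\theta\in\mathcal U$. By Chebyshev's inequality and (19), $\mathbb P(\|\theta_t\|>r)\le\gamma$.

**Signals.** Independently for each $j$ and $t$, with probability $1-\gamma$ set
$$S_j(t)=\xi_t+\dots+\xi_{t+\tau_{k(t)j}-1}.$$
Otherwise let $S_j(t)$ be independent noise, uniform on $\mathcal A$. The coins and uniform vectors used here are called the *noise variables*.

**Losses.** Round $t$ is *active* if $t\ge t_0$, $t\notin(t_1,t_1+\Delta]$, and $\|\theta_t\|\le r$. In other rounds, all losses are zero. In an active round,
$$e^{-\alpha f_{t,j}(u)}=1+\sigma\langle a_j,u-\theta_t\rangle-\psi_j(u).\tag{20}$$
By default, $a_j=S_j(t)$ and $\psi_j=0$. There are two exceptions, which apply only when $t\le t_1$.

To state them, put $v_j=\sigma t(x_j(t)-\theta_t)$. Fix a smooth function $\chi$ that vanishes on $(-\infty,-1]$ and whose second derivative is a symmetric probability density on $[-1,0]$, bounded by $2$. Then $\chi$ is convex, nonnegative, and $1$-Lipschitz, and $\chi(0)=1/2$.

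- **(E1)** If $\|v_i\|>K_2$, take $a_i=S_i(t)-K_1v_i/\|v_i\|$.
- **(E2)** If $\|v_i\|\le K_2$ and $\|v_i-v_j\|>\gamma$, put $\nu=(v_i-v_j)/\|v_i-v_j\|$. Take
$$\psi_j(u)=\frac{\mu\gamma}{\sigma t}\,\chi\Big(\frac{\sigma t}\gamma\langle\nu,u-x_i(t)\rangle\Big),$$
provided this function vanishes at $\theta$. Otherwise keep $\psi_j=0$.

The first exception punishes agent $i$ for leaving $\theta_t$. The second punishes disagreement, in a way that no agent can observe.

**Lemma 7.** *All these losses belong to $\mathcal F_\Lambda$. Even if values and all derivatives are observed, each decision $x_l(t)$ is a function of*
$$\omega,\qquad\xi_1,\dots,\xi_{t-1},\qquad\{S_j(s):j\in V,\ s\le t-\tau_{lj}\}.$$

The proof is in Appendix B.

Let $\mathcal H_t$ be generated by $\omega$, the vectors $\xi_1,\dots,\xi_{t-1}$, and the signals $S_j(s)$ with $s\le t-\tau_{k(t)j}$. Write $\mathbb E_t$ for conditional expectation given $\mathcal H_t$.

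If $t\notin(t_1,t_1+\Delta]$, these signals involve no $\xi_s$ with $s\ge t$. Hence $(\xi_s)_{s\ge t}$ and the noise variables of all other signals are independent of $\mathcal H_t$. Whether round $t$ is active is determined by $\mathcal H_t$.

**Lemma 8.** *In every active round,*
$$\alpha t\,\mathbb E_t\sum_j\big[f_{t,j}(x_i(t))-f_{t,j}(\theta)\big]\ge\frac d2W_{k(t)}-c\gamma.\tag{21}$$

*Proof.* We first estimate the loss of the comparator. Since $\psi_j(\theta)=0$, we have
$$-\alpha f_{t,j}(\theta)=\ln(1+Z_j),\qquad Z_j=\sigma\langle a_j,\theta-\theta_t\rangle.$$
By (18), $|Z_j|\le\gamma$. Thus $\ln(1+Z_j)\ge Z_j-Z_j^2/(2(1-\gamma))$.

By (19), the martingale does not stop during the next $\Delta$ steps. Therefore
$$\sigma(\theta-\theta_t)=\frac\Xi t+\sigma(\theta-\theta_{t+\Delta}),\qquad\Xi=\sum_{s=t}^{t+\Delta-1}\frac ts\,\xi_s,\qquad\|\Xi\|\le c_0.$$
Condition on $\omega$, all noise variables, and $(\xi_s)_{s<t+\Delta}$. This fixes $a_j$ and $\Xi$. The vector $\sigma(\theta-\theta_{t+\Delta})$ then has mean zero and covariance at most $\sum_{s>t}s^{-2}I\preceq I/t$. Using $c_0^2/t\le\gamma$, we get
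$$t\,\mathbb E_t\ln(1+Z_j)\ge\mathbb E_t\Big[\langle a_j,\Xi\rangle-\frac{1+\gamma}{2(1-\gamma)}\|a_j\|^2\Big].\tag{22}$$

With $\tau=\tau_{k(t)j}$,
$$\mathbb E_t\langle S_j(t),\Xi\rangle\ge(1-\gamma)^2d\tau,\qquad\mathbb E_t\|S_j(t)\|^2\le d\tau+\gamma d\Delta^2.$$
So with $S_j(t)$ in place of $a_j$, the right side of (22) is at least $d\tau/2-c\gamma$. When (E1) occurs, it changes the bracket for $j=i$ by at most $4c_0K_1^2$.

For the loss of agent $i$, the inequality $\ln(1+z)\le z$ gives
$$\alpha t f_{t,j}(x_i(t))\ge-\langle a_j,v_i\rangle+t\psi_j(x_i(t)).$$
Exception (E1) adds $K_1\|v_i\|$ to this bound for $j=i$. On that event, $K_1\|v_i\|-4c_0K_1^2\ge K_1\|v_i\|/2$. Hence the left side of (21) is at least $\frac d2W_{k(t)}-c\gamma+\mathbb E_t\Gamma$, where
$$\Gamma=-\langle S,v_i\rangle+\frac{K_1}2\|v_i\|\mathbf 1_{\mathrm{(E1)}}+t\sum_j\psi_j(x_i(t)),\qquad S=\sum_jS_j(t).$$
Note that $\|S\|\le c_0$ and $\mathbb E_tS=0$. It remains to prove $\mathbb E_t\Gamma\ge-c\gamma$.

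If $t>t_1+\Delta$, then $v_i$ is $\mathcal H_t$-measurable by Lemma 7. No exception applies, so $\mathbb E_t\Gamma=0$.

Suppose that $t\le t_1$, and condition on $\mathcal H_t$. Let
$$Y=(Y_1,\dots,Y_n),\qquad Y_j=\big(S_j(s)\big)_{t-\tau_{0j}<s<t}.$$
By Lemma 7, each $v_l$ is a function $v_l(Y)$ on a finite product set. For each value $y$, let $\mathcal N_y$ be the event that all signals in $Y$ are noise and $Y=y$. This event has probability at least $p$ and is independent of $(\xi_s)_{s\ge t}$. Put $m=\max_y\|v_i(y)\|$.

*Case 1: $m>K_2$.* The event $\mathcal N_y$ for a maximizing $y$ gives
$$\mathbb E_t\Gamma\ge-c_0m+pK_1m/2=0.$$

*Case 2: $m\le K_2$, and $\|v_i(y)-v_j(y)\|>\gamma$ for some $y$ and $j$.* Let $\nu$ be the corresponding unit vector, and put $X=\sum_{s\ge t}\langle\nu,\xi_s\rangle/s$. This is a Rademacher series, so it is symmetric and $\mathbb E_tX^4\le3(\mathbb E_tX^2)^2$. Also $\mathbb E_tX^2\ge1/t$. By the Paley–Zygmund inequality, $X\le-1/(2\sqrt t)$ with probability at least $3/32$.

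We have $X=\sigma\langle\nu,\theta-\theta_t\rangle$ unless the unstopped walk moves farther than $r$ from $\theta_t$. By Doob's inequality and (19), this has probability at most $1/32$.

Thus, with probability at least $p/16$, the event $\mathcal N_y$ occurs and
$$\sigma t\langle\nu,\theta-x_i(t)\rangle\le-\sqrt t/2+K_2\le-\gamma.$$
Then (E2) applies, and $t\psi_j(x_i(t))=\mu\gamma/(2\sigma)$. By (18),
$$\mathbb E_t\Gamma\ge-c_0K_2+\frac{p\mu\gamma}{32\sigma}\ge0.$$

*Case 3: $\|v_i(y)-v_l(y)\|\le\gamma$ for all $y$ and $l$.* For each $j$, choose an agent $l$ with $\tau_{lj}=\tau_{0j}$. By Lemma 7, $v_l$ does not depend on $Y_j$. Changing $Y_j$ alone therefore moves $v_i$ by at most $2\gamma$.

Changing the blocks one at a time shows that $v_i$ stays within $2n\gamma$ of a fixed vector. Since $\mathbb E_tS=0$, we conclude that $\mathbb E_t\Gamma\ge-2nc_0\gamma$. □

*Proof of Theorem 1.* The upper bound is Lemma 6.

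For the lower bound, compare with $\theta$ and sum (21) with weights $1/t$. Apart from at most $t_0+\Delta$ rounds, each round is active with probability at least $1-\gamma$. For small $\gamma$, this gives
$$\alpha\,\mathbb ER_i\ge\frac d2\sum_{t=1}^T\frac{W_{k(t)}}t-c\gamma\ln T-C_\gamma\ge\frac d2\Psi_i-c\gamma\ln T-C'_\gamma.$$
The constants do not depend on $T$, $\Lambda$, or the algorithm. Since $\gamma$ is arbitrarily small, (6) follows. □

**Corollary 1.** *If agents observe their entire loss functions and may transmit them, the minimax regret of agent $i$ is $\frac d{2\alpha}W_i\ln T+o(\ln T)$ for every $\Lambda$ and $\mathcal U$.*

*Proof.* For the lower bound, take $t_1=0$. The whole function $f_{t,j}$ is then determined by $\theta_t$ and $S_j(t)$, so Lemmas 7 and 8 still hold.

For the upper bound, relay the functions. Agent $i$ simulates the algorithm of Lemma 6 in setting (B), with $\tau_{0j}$ replaced by $\tau_{ij}$. All simulated agents play $x_i(t)$, and agent $i$ evaluates each required gradient when the function arrives. The analysis of setting (B) uses only that the delays are integers in $[1,\Delta]$. □

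## 6. Network Examples

The table gives the coefficient of $\frac d{2\alpha}\ln T$ in the minimax regret. The entries are computed from (2).

| Network and agent | Fixed Hessian bound: $W_i$ | No Hessian bound: $W_0$ |
|---|---|---|
| Complete graph | $n$ | $n$ |
| Star with $n\ge3$, center | $n$ | $2n-1$ |
| Even cycle | $n^2/4+1$ | $n^2/2$ |
| Path, endpoint | $\sim n^2/2$ | $\sim3n^2/4$ |
| Path, midpoint | $\sim n^2/4$ | $\sim3n^2/4$ |
| Directed path $1\to\dots\to n$ with all arcs $j\to1$, agent $1$ | $n$ | $\sim3n^2/4$ |

Suppose the graph is undirected and $W_i=W_0$. Then $\tau_{0i}=\tau_{ii}=1$, so $i$ is adjacent to every other agent. It follows that $\tau_{0j}=\tau_{ij}=1$ for all $j$. The complete graph, which is the case assumed in [1, Section 4], is therefore the only undirected network on which some agent gains nothing from smoothness to leading order.

In the last row, a Hessian bound reduces the regret by a factor of about $3n/4$. By Corollary 1, observing whole functions in place of gradients gives the same reduction.

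## 7. Conclusion and Discussion

For $1\le\Lambda\le T$, the bracket in the regret formula can be written as
$$W_0\ln\Lambda+W_i\ln(T/\Lambda).$$
Until the accumulated curvature reaches the order of $\Lambda$, each agent pays for the time that information needs to reach everyone. After that, it pays only for the time that information needs to reach it.

Three questions remain open.

1. For $\mathcal U=\mathcal X$ and a growing bound $\Lambda<T$, we prove the lower bound in (6), but not a matching upper bound in general.
2. In cases (a) and (c), the exact constant is attained by a mixture tuned to one agent, with a number of copies exponential in $d$. We do not know whether a single algorithm attains it for all agents. In case (b) one does, since all agents play the same point.
3. Our adversary sees the current decisions. Against a deterministic algorithm it can be replaced by a fixed loss sequence. Randomized algorithms facing an oblivious adversary are not covered.

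## Appendix

### A. Proof of Lemma 4

Choose $r>0$ such that every point within distance $r$ of $\mathcal U$ lies in $\mathcal X$. Put $q_t=y_t-\pi_t$ and $\tilde y=y_t-\kappa q_t$. With $s=t+1-\Delta$, the definitions give
$$H_{t+1}(y_{t+1}-\tilde y)=b_0(t+1)-b_0(t)-\beta\sum_jg_j(s)\langle g_j(s),\tilde y-x_j(s)\rangle.$$

Suppose $y_t\in\mathcal X$. Then $\tilde y\in\mathcal X$. Also $b_0(t+1)-b_0(t)=m_0(t+1)-m_0(t)-g(t)$. By (10), the right side therefore has Euclidean norm at most a constant $C_0$ independent of $\epsilon$. Hence
$$\|y_{t+1}-\tilde y\|_{H_{t+1}}\le C_0/\sqrt\epsilon=C_0\kappa.$$
By (8), for large $\epsilon$,
$$\begin{aligned}\|q_{t+1}\|_{H_{t+1}}&\le\|y_{t+1}-\pi_t\|_{H_{t+1}}\\&\le(1-\kappa)\sqrt{1+C/\epsilon}\,\|q_t\|_{H_t}+C_0\kappa\\&\le(1-\kappa/2)\|q_t\|_{H_t}+C_0\kappa.\end{aligned}$$

Since $y_1=q_1=0$, induction gives $\|q_t\|_{H_t}\le2C_0$. Indeed, this bound implies $\|q_t\|\le2C_0/\sqrt\epsilon\le r/2$, so $y_t\in\mathcal X$ and the induction continues.

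Finally, (10) gives $\|B_t(b_i(t)-b_0(t))\|\le C/\epsilon\le r/2$. The point in (5) is therefore within distance $r$ of $\mathcal U$. □

### B. Proof of Lemma 7

Let $F$ be the right side of (20). It is smooth and concave. By (18), $\sigma\|a_j\|\le\mu$. The function $\psi_j$ is $\mu$-Lipschitz and vanishes at $\theta$. Hence, on $\mathcal X$,
$$F\ge1-2\mu D\ge\tfrac12,\qquad\|\nabla F\|\le2\mu.$$
By (17), $\|\nabla f_{t,j}\|\le4\mu/\alpha\le L$. By (17) and (18),
$$\nabla^2f_{t,j}=\frac1\alpha\Big(\frac{\nabla F\nabla F^{\mathsf T}}{F^2}+\frac{\nabla^2\psi_j}F\Big)\preceq\frac1\alpha\Big(16\mu^2+\frac{4\mu\sigma t_1}\gamma\Big)I\preceq\frac{1+t_1}2I\preceq\Lambda I.$$
Thus $f_{t,j}\in\mathcal F_\Lambda$.

In (E2), the argument of $\chi$ at $u=x_j(t)$ is $-\|v_i-v_j\|/\gamma<-1$. So $\psi_j$ vanishes in a neighborhood of $x_j(t)$. Exception (E1) changes only the loss of agent $i$, and the change is determined by $x_i(t)$ and $\theta_t$. Consequently, the observation of agent $j$ in round $t$ is a function of $x_j(t)$, $\theta_t$, and $S_j(t)$.

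We now show by induction on $t$ that everything agent $l$ knows at the start of round $t$ is a function of the listed variables. At $t=1$ it knows at most $\omega$. Its knowledge at time $t+1$ is determined by the knowledge and round-$t$ observations of itself and its in-neighbors. For each such agent $l'$, we have $\tau_{ll'}=1$ and $\tau_{lj}\le\tau_{l'j}+1$ for all $j$. Since $\theta_t$ depends only on $\xi_1,\dots,\xi_{t-1}$, the claim holds at time $t+1$. □
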